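# Nonlinear Covariate Balance via Convexity: A Short Analysis of the Gram-Schmidt Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main guarantees of Chen & Zhang (2026) for the nonlinear Gram-Schmidt Walk (GSW) design. These are subgaussian balance in the feature space, a covariance bound, and ridge-regression bounds on the variance and tails of the Horvitz-Thompson estimator. The original proof reduces them to the theorem of Harshaw et al. (2024) that GSW is 1-subgaussian, which rests on a backward induction and a special scalar inequality. We replace both with one application of Jensen's inequality. The argument runs directly in a Hilbert space, applies to the unmodified algorithm, and preserves every constant.

## 1. Introduction

The design of a randomized experiment has two competing aims. The treatment arms should have similar covariates, and the assignment should remain random enough to protect the estimate when the covariates predict outcomes poorly. Harshaw et al. (2024) control this trade-off with the Gram-Schmidt Walk (GSW) of Bansal et al. (2019). Chen & Zhang (2026) extend the design to nonlinear functions of the covariates. Their main result, Lemma 4.2 together with Proposition 5.1, shows that the feature imbalance is subgaussian and bounds the estimation error by the loss of a kernel ridge regression.

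**The difficulty lies in the walk.** All of these guarantees follow from one statement: on vectors of norm at most one, GSW produces a signed sum that is subgaussian with variance proxy 1. Chen and Zhang import this statement from Harshaw et al. It does not follow directly from Azuma's inequality, because the walk may take many steps in nearly the same direction. This leads us to ask: *does the sharp constant follow from the bound for a single random sign?*

Earlier analyses either lose a constant or need a further argument. Bansal et al. (2019) separate good steps from bad ones and obtain variance proxy 40. The monograph of Bansal & Nikolov (2026, Chapter 9) obtains 20. Harshaw et al. (2024) reach 1 by orthogonalizing the inputs in a random order and running a backward induction over the steps that share a pivot. Bednorz & Godlewski (2024) give a compact refinement of that proof. Its inductive step bounds the ratio of a centered sign's moment generating function at $a+b$ and at $a$ by $\exp(|ab|+b^2/2)$. The finite-precision analysis of Anand et al. (2026) also uses backward induction.

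Our proof rests on the observation that the exponent contributed by one pivot is a *convex combination* of exponents of the form $\lambda(\varepsilon-m)-\lambda^2/2$ and zero. Here $\varepsilon$ is the pivot's final sign and $m$ is its conditional mean at an earlier time. Jensen's inequality separates the terms, and Hoeffding's lemma handles each one.

Two ingredients are borrowed. Splitting a pivot's contribution into orthogonal pieces is due to Bansal et al. (2019, Lemmas 3.4 and 3.7 of the arXiv version). Using convexity on the exponential of a dependent sum goes back to Hoeffding (1963, Section 5). To our knowledge, combining the two, with the squared lengths of the pieces as weights, is new.

This paper makes two contributions:

- **Subgaussianity.** We prove the sharp bound for GSW in under a page. The proof needs no reordered basis, no backward induction, and no comparison of two moment generating functions.
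- **Design guarantees.** We deduce the main result of Chen & Zhang (2026) at full strength, with no reduction to finite dimensions and no separate covariance analysis.

**Roadmap.** Section 2 fixes the experimental setting. Section 3 describes the walk and states its subgaussian bound. Sections 4 and 5 state the balance and estimation guarantees. All proofs are in Appendix A.

## 2. Problem Setup

**Potential outcomes, covariates, and ATE.** Each unit $i\in[n]$ has a fixed covariate vector $x_i\in\mathbb R^d$ and fixed outcomes $a_i$ under treatment and $b_i$ under control. A design draws $z\in\{\pm1\}^n$ and treats the units with $z(i)=1$. The target is the average treatment effect (ATE), $\tau=\frac1n\sum_i(a_i-b_i)$.

**Estimation error.** If $\mathbb E[z]=0$, each unit is treated with probability $1/2$. With $\mu_i=a_i+b_i$, the Horvitz-Thompson (HT) estimator is then

$$
\hat\tau=\frac1n\sum_{i=1}^n\Big((1+z(i))a_i-(1-z(i))b_i\Big)=\tau+\frac1n\mu^\top z. \tag{1}
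$$

**Subgaussian vectors.** A mean-zero random vector $Y$ in a real Hilbert space is *subgaussian with variance proxy $\sigma^2$* if $\mathbb E\,e^{\langle\theta,Y\rangle}\le e^{\sigma^2\|\theta\|^2/2}$ for every $\theta$. The only concentration estimate we need concerns one sign.

**Lemma 2.1** (Hoeffding, 1963). *If $\varepsilon\in\{\pm1\}$ has mean $m$, then $\mathbb E\exp\big(\lambda(\varepsilon-m)-\lambda^2/2\big)\le1$ for all $\lambda\in\mathbb R$.*

## 3. GSW in a Hilbert Space

Let $v_1,\dots,v_n$ be vectors of norm at most one in a real Hilbert space $\mathcal K$. Write $Bu=\sum_iu(i)v_i$, and let $G=B^*B$ be the Gram matrix.

---

**Algorithm 1** GSW

**Require:** The Gram matrix $G$ and a starting point $z_0\in[-1,1]^n$.

For $t=1,2,\dots$:

1. Let $\mathcal A_t=\{i:|z_{t-1}(i)|<1\}$. If this set is empty, return $z=z_{t-1}$.
2. Take the pivot $p_t=\max\mathcal A_t$.
3. Let $u_t$ minimize $\|Bu\|^2=u^\top Gu$ over all $u$ supported on $\mathcal A_t$ with $u(p_t)=1$. If there are several minimizers, take the one of least norm.
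4. Write $\{\delta:z_{t-1}+\delta u_t\in[-1,1]^n\}=[-\delta^-,\delta^+]$. Set $\delta_t=\delta^+$ with probability $\delta^-/(\delta^++\delta^-)$, and $\delta_t=-\delta^-$ otherwise.
5. Set $z_t=z_{t-1}+\delta_tu_t$.

---

**Step sizes.** Every step freezes at least one more coordinate at $\pm1$. Hence the walk takes at most $n$ steps and has finitely many trajectories. We set $z_t=z$ after it stops, and write $\mathcal F_t$ for the history of the first $t$ steps. The walk is a Markov chain whose steps have conditional mean zero, so

$$
\mathbb E[z\mid\mathcal F_t]=z_t. \tag{2}
$$

**Directions.** Let $V_t=\operatorname{span}\{v_i:i\in\mathcal A_t\setminus\{p_t\}\}$. Line 3 makes $Bu_t$ the shortest vector in $v_{p_t}+V_t$. Therefore

$$
Bu_t\in v_{p_t}+V_t,\qquad Bu_t\perp V_t,\qquad\|Bu_t\|\le1. \tag{3}
$$

The following statement is due to Harshaw et al. (2024) for $\mathcal K=\mathbb R^m$.

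**Theorem 3.1.** *For every $z_0\in[-1,1]^n$ and $\theta\in\mathcal K$, the output of Algorithm 1 satisfies*

$$
\mathbb E\exp\langle\theta,B(z-z_0)\rangle\le\exp\big(\|\theta\|^2/2\big).
$$

Intuitively, while the pivot stays fixed, the residual $Bu_t$ grows by orthogonal increments. Its length never exceeds one, so the squared lengths of the increments sum to at most one. They can therefore serve as the weights in Jensen's inequality, which is unaffected by the dependence among the terms.

## 4. Nonlinear GSW

We recall the construction of Chen & Zhang (2026).

**Feature map.** Let $\mathcal H=\bigoplus_{k\ge0}(\mathbb R^d)^{\otimes k}$ be the Hilbert direct sum of the tensor powers, and let $\xi=\max_i\|x_i\|_2>0$. Given weights $\alpha_k\ge0$ with $\sum_k\alpha_k\le1$, set

$$
\psi(x)=\big(\sqrt{\alpha_k}\,\xi^{-k}x^{\otimes k}\big)_{k\ge0}.
$$

Then $\|\psi(x_i)\|_{\mathcal H}^2=\sum_k\alpha_k(\|x_i\|_2/\xi)^{2k}\le1$. Define $\Psi:\mathcal H\to\mathbb R^n$ by $(\Psi\beta)_i=\langle\psi(x_i),\beta\rangle_{\mathcal H}$, and put $K=\Psi\Psi^*$.

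**The design.** For $\phi\in(0,1)$, take $v_i=(\sqrt\phi\,e_i,\sqrt{1-\phi}\,\psi(x_i))\in\mathbb R^n\oplus\mathcal H$. These vectors have norm at most one, and

$$
Bz=\big(\sqrt\phi\,z,\ \sqrt{1-\phi}\,\Psi^*z\big),\qquad G=\phi I+(1-\phi)K\succ0.
$$

*Gram GSW$(\phi,K)$* is Algorithm 1 with this $G$ and $z_0=0$. Indeed, for $S=\mathcal A_t\setminus\{p_t\}$, the normal equations of line 3 give

$$
u_t(S)=-\Big(\tfrac{\phi}{1-\phi}I+K_{S,S}\Big)^{-1}K_{S,p_t}.
$$

This is Chen and Zhang's direction oracle, with the normalization by $\xi$ absorbed into $K$.

**Lemma 4.1** (Chen & Zhang, 2026, Lemma 4.2). *The output $z$ of Gram GSW$(\phi,K)$ satisfies*

$$
\mathbb E[z]=0,\qquad\operatorname{Cov}(z)\preccurlyeq\big(\phi I+(1-\phi)K\big)^{-1},
$$

*and $Bz$ is subgaussian in $\mathbb R^n\oplus\mathcal H$ with variance proxy 1.*

## 5. Finite-Sample Properties

The precision of the design is governed by the ridge loss

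$$
L_{\phi,\alpha}=\min_{\beta\in\mathcal H}\left(\frac{1}{\phi n}\|\mu-\Psi\beta\|_2^2+\frac{1}{(1-\phi)n}\|\beta\|_{\mathcal H}^2\right).
$$

**Proposition 5.1** (Chen & Zhang, 2026, Proposition 5.1). *Under Gram GSW$(\phi,K)$, the HT estimator satisfies $\mathbb E[\hat\tau]=\tau$ and $n\operatorname{var}(\hat\tau)\le L_{\phi,\alpha}$. For every $\gamma\ge0$,*

$$
\Pr\big(|\hat\tau-\tau|\ge\gamma\big)\le2\exp\left(-\frac{\gamma^2n}{2L_{\phi,\alpha}}\right).
$$

The tail bound presumes $L_{\phi,\alpha}>0$. If the loss is zero, then $\mu=0$ and $\hat\tau=\tau$ for every assignment.

## A. Missing Proofs

### A.1. Missing Proofs in Section 2

*Proof of Lemma 2.1.* We recall the standard argument. The function $h(\lambda)=\log\mathbb E\,e^{\lambda\varepsilon}$ has $h(0)=0$ and $h'(0)=m$. Since $\varepsilon^2=1$, we have $h''=1-(h')^2\le1$. Hence $h(\lambda)\le m\lambda+\lambda^2/2$. $\square$

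### A.2. Missing Proofs in Section 3

*Proof of Theorem 3.1.* We induct on the number of coordinates of $z_0$ in $(-1,1)$, for all $\theta$ at once. If there are none, then $z=z_0$ and the claim holds. Otherwise, let $p$ be the first pivot and let $T$ be the step that freezes it. Then $p_t=p$ for $t\le T$, and $V_1\supseteq\dots\supseteq V_T$.

**Step 1: The weights.** Set $u_0=0$. For $1\le t\le T$, define

$$
w_t=Bu_t-Bu_{t-1},\qquad q_t=\|w_t\|^2,\qquad\lambda_t=\langle\theta,w_t\rangle/q_t,
$$

with $\lambda_t=0$ if $q_t=0$. For $T<t\le n$, set $q_t=\lambda_t=0$.

By (3) and the nesting of the subspaces, $w_t\perp V_t$ for $1\le t\le T$, and $w_t\in V_{t-1}$ for $2\le t\le T$. If $s<t$, then $w_t\in V_s$ and $w_s\perp V_s$. So $w_1,\dots,w_T$ are orthogonal to one another and to $V_T$. In particular,

$$
\sum_{t=1}^nq_t=\|Bu_T\|^2\le1. \tag{4}
$$

**Step 2: Splitting the walk at time $T$.** Since $u_s(p)=1$ for $s\le T$, we have $\sum_{s=t}^T\delta_s=z(p)-z_{t-1}(p)$. Exchanging the order of summation gives

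$$
\langle\theta,B(z_T-z_0)\rangle=\sum_{s=1}^T\delta_s\sum_{t=1}^s\langle\theta,w_t\rangle=\sum_{t=1}^nq_t\lambda_t\big(z(p)-z_{t-1}(p)\big). \tag{5}
$$

After step $T$, only coordinates in $\mathcal A_T\setminus\{p\}$ move, so $B(z-z_T)\in V_T$. Its inner product with $\theta$ therefore equals its inner product with

$$
\theta'=\theta-\sum_{t=1}^T\lambda_tw_t,\qquad\text{where}\quad\|\theta'\|^2=\|\theta\|^2-\sum_{t=1}^nq_t\lambda_t^2
$$

by Pythagoras' theorem.

Condition on the trajectory through step $T$. This fixes $\theta'$ and the value of (5). The rest of the walk is Algorithm 1 started at $z_T$, which has fewer fractional coordinates. The induction hypothesis thus bounds the conditional expectation of $e^{\langle\theta',B(z-z_T)\rangle}$ by $e^{\|\theta'\|^2/2}$. Together with (5), this yields

$$
\mathbb E\,e^{\langle\theta,B(z-z_0)\rangle}\le e^{\|\theta\|^2/2}\;\mathbb E\exp\Big(\sum_{t=1}^nq_tY_t\Big),\qquad Y_t=\lambda_t\big(z(p)-z_{t-1}(p)\big)-\frac{\lambda_t^2}{2}. \tag{6}
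$$

**Step 3: Convexity.** By (4), we may apply Jensen's inequality with weight $q_t$ on $Y_t$ and the remaining weight on $0$. On every trajectory,

$$
\exp\Big(\sum_{t=1}^nq_tY_t\Big)\le1+\sum_{t=1}^nq_t\big(e^{Y_t}-1\big). \tag{7}
$$

The event $\{t\le T\}$ and, on that event, the directions $u_{t-1}$ and $u_t$ are known before $\delta_t$ is drawn. Hence $q_t$ and $\lambda_t$ are determined by $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the sign $z(p)$ has mean $z_{t-1}(p)$ by (2). Lemma 2.1 then gives

$$
\mathbb E\big[q_t(e^{Y_t}-1)\mid\mathcal F_{t-1}\big]\le0.
$$

So the right side of (7) has expectation at most 1, and (6) completes the induction. $\square$

### A.3. Missing Proofs in Section 4

*Proof of Lemma 4.1.* Since $z_0=0$, Equation (2) gives $\mathbb E[z]=0$, and Theorem 3.1 gives the subgaussian bound for $Bz$. For $y\in\mathbb R^n$ and $s\in\mathbb R$, choosing $\theta=sBG^{-1}y$ in that bound yields

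$$
\mathbb E\exp(s\,y^\top z)\le\exp\big(s^2\,y^\top G^{-1}y/2\big). \tag{8}
$$

At $s=0$, both sides have value 1 and derivative 0. Comparing second derivatives gives $\mathbb E[(y^\top z)^2]\le y^\top G^{-1}y$. Thus $\operatorname{Cov}(z)\preccurlyeq G^{-1}$. $\square$

### A.4. Missing Proofs in Section 5

*Proof of Proposition 5.1.* We first verify the standard ridge identity $nL_{\phi,\alpha}=\mu^\top G^{-1}\mu$. As in Chen & Zhang (2026), put

$$
\theta_\beta=\left(\frac{\mu-\Psi\beta}{\sqrt\phi},\ \frac{\beta}{\sqrt{1-\phi}}\right).
$$

The ridge objective equals $\|\theta_\beta\|^2/n$, and $B^*\theta_\beta=\mu$ for every $\beta$. For $\beta_*=(1-\phi)\Psi^*G^{-1}\mu$, we have $\mu-\Psi\beta_*=\phi G^{-1}\mu$, so $\theta_{\beta_*}=BG^{-1}\mu$. This vector is orthogonal to $\theta_\beta-\theta_{\beta_*}\in\ker B^*$. Hence $\beta_*$ attains the minimum, and $nL_{\phi,\alpha}=\|BG^{-1}\mu\|^2=\mu^\top G^{-1}\mu$.

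Equation (1) and Lemma 4.1 now give $\mathbb E[\hat\tau]=\tau$ and $n\operatorname{var}(\hat\tau)\le L_{\phi,\alpha}$. Finally, apply Markov's inequality and (8) with $y=\pm\mu/n$. For every $s\ge0$,

$$
\Pr\big(|\hat\tau-\tau|\ge\gamma\big)\le2\exp\left(-s\gamma+\frac{s^2L_{\phi,\alpha}}{2n}\right).
$$

Taking $s=\gamma n/L_{\phi,\alpha}$ proves the tail bound. $\square$
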